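# A direct analysis of tuning-free convex relaxation for noisy matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Ma showed that the square-root matrix completion estimator is accurate in the Frobenius, entrywise and spectral norms without knowledge of the noise level. Their proof follows gradient descent on an auxiliary nonconvex problem. We give a short proof that uses only exact minimizers of convex programs. It combines two elementary deterministic lemmas with three standard concentration inequalities. The argument also removes the condition number from both the hypotheses and the error bounds, and shows that every solution has exactly the true rank.

## 1 Introduction

In noisy matrix completion, a rank-$r$ matrix $L^\star\in\mathbb R^{n\times n}$ is to be estimated from the data

$$M_{ij}=L^\star_{ij}+E_{ij},\qquad (i,j)\in\Omega,$$

where $\Omega$ is a random set of positions and $E$ is noise. Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero. The usual convex estimator solves

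$$\min_L\quad \frac1{2p}\|\mathcal P_\Omega(L-M)\|_{\rm F}^2+\tau\|L\|_*, \tag{1}$$

where $p$ is the sampling rate and $\|\cdot\|_*$ is the nuclear norm. A good choice of $\tau$ depends on the noise level. The square-root estimator

$$\min_L\quad \|\mathcal P_\Omega(L-M)\|_{\rm F}+\lambda\|L\|_* \tag{2}$$

avoids this dependence. Yang and Ma [YM22] proved that, with $\lambda\asymp 1/\sqrt n$, it has the guarantees that Chen, Chi, Fan, Ma and Yan [CCF+20] had obtained for (1).

Both proofs pass through a factorization $L=XY^\top$. The proof in [YM22] runs $n^{18}$ steps of gradient descent, together with $2n$ leave-one-out copies, and maintains seven induction hypotheses. It then shows that an approximate stationary point is close to the convex solution. The control of the trajectories is imported from Lemmas 10–16 of [CCF+20]. This leads to a question.

*Can these guarantees be read off from the optimality conditions of the convex program itself?*

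**Our contributions.** We show that they can. The proof rests on three observations.

1. If a minimizer of (1) is moderately close to $L^\star$, its optimality condition forces it to have rank $r$, incoherent singular vectors and a strictly feasible subgradient (Lemma 3).
2. Such a minimizer is stable: when the problem is perturbed, every new minimizer lies nearby (Lemma 4).
3. Applied to a change in one row or column of the data, stability turns moderate closeness into the desired error bound. Applied to a small change in all the data, it carries moderate closeness from the noiseless, fully observed problem to the actual one.

No algorithm is analyzed, no factors have to be aligned or balanced, and no approximate stationary points appear. We use no result from [YM22] or [CCF+20]. Section 4 describes the ideas that we borrow from them and from others.

**Notation.** We write $\|A\|$, $\|A\|_{\rm F}$ and $\|A\|_\infty$ for the spectral, Frobenius and entrywise norms, and $\sigma_k(A)$ for the $k$-th largest singular value. The entrywise product is $\circ$, and $J$ is the all-ones matrix. A *line* of a matrix is a row or a column. The largest Euclidean norm of a row is $\|A\|_{2,\infty}$, and that of a line is $\|A\|_{\rm line}$. We also use the factorization norm

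$$\|A\|_{\max}=\inf\{\|X\|_{2,\infty}\|Y\|_{2,\infty}: A=XY^\top\}.$$

Its triangle inequality follows by rescaling and concatenating factors, and

$$\|A\|_\infty\le\|A\|_{\max}\le\|A\|_{\rm line}\le\|A\|_{\rm F}.$$

For a matrix $L$ with compact SVD $U\Sigma V^\top$, the tangent space is $T=\{UA^\top+BV^\top\}$. The orthogonal projection onto it is $\mathcal P_TD=DVV^\top+UU^\top D(I-VV^\top)$. Recall that

$$\partial\|L\|_*=\{UV^\top+Z: Z\in T^\perp,\ \|Z\|\le1\}.$$

The tangent space at $L^\star$ is $T^\star$.

Constants $C,c,C_0,C_1$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the constants $K$ and $C_\lambda$ below. We write $a\ll b$ if $a/b$ can be made smaller than any prescribed constant by taking $C_{\rm sample}$ large and $C_{\rm noise}$ small.

## 2 Main results

The model is that of [YM22].

**Assumption 1.** The indicators $\delta_{ij}=\mathbf 1\{(i,j)\in\Omega\}$ are independent Bernoulli variables with mean $p$.

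**Assumption 2.** The $E_{ij}$ are i.i.d., independent of $\Omega$, with mean zero and variance $\sigma^2$. Their sub-Gaussian norm is at most $K\sigma$ for a constant $K$. That is, $(\mathbb E|E_{ij}|^k)^{1/k}\le K\sigma\sqrt k$ for all $k\ge1$.

**Assumption 3.** The compact SVD $L^\star=U^\star\Sigma^\star V^{\star\top}$ satisfies $\|U^\star\|_{2,\infty},\|V^\star\|_{2,\infty}\le\sqrt{\mu r/n}$.

Necessarily $\mu\ge1$. Let $\sigma_{\min}=\sigma_r(L^\star)$ and $\kappa=\|L^\star\|/\sigma_{\min}$, and assume $n\ge2$.

**Theorem 1.** *Fix a constant $C_\lambda\ge32$ and let $\lambda=C_\lambda/\sqrt n$. Under Assumptions 1–3, suppose that*

$$np\ge C_{\rm sample}(\mu^2r^2+\log n)\log n,\qquad \varepsilon:=\frac{\sigma}{\sigma_{\min}}\sqrt{\frac np}\le\frac{C_{\rm noise}}{\sqrt{\mu r\log n}}, \tag{3}$$

*where $C_{\rm sample}$ is a large enough constant and $C_{\rm noise}>0$ is a small enough one. With probability $1-O(n^{-3})$, every minimizer $L_{\rm cvx}$ of (2) has rank $r$ and satisfies*

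$$\begin{aligned}
\|L_{\rm cvx}-L^\star\|_{\rm F}&\lesssim\sigma\sqrt{nr/p},\\
\|L_{\rm cvx}-L^\star\|_\infty&\lesssim\sigma\mu r\sqrt{\log n/(np)},\\
\|L_{\rm cvx}-L^\star\|&\lesssim\sigma\sqrt{n/p}.
\end{aligned} \tag{4}$$

**The theorem of Yang and Ma.** Theorem 1 of [YM22] assumes $np\ge C_{\rm sample}\kappa^4\mu^2r^2\log^3n$ and $\varepsilon\le C_{\rm noise}/\sqrt{\kappa^4\mu r\log n}$. Up to the choice of constants, these conditions imply (3). It bounds the three errors in (4), respectively, by constant multiples of

$$\kappa\varepsilon\|L^\star\|_{\rm F},\qquad \varepsilon\sqrt{\kappa^3\mu r\log n}\,\|L^\star\|_\infty,\qquad \varepsilon\|L^\star\|.$$

These bounds follow from (4), even with $\kappa$ replaced by $1$. For the first and third, use $\|L^\star\|_{\rm F}\ge\sqrt r\,\sigma_{\min}$ and $\|L^\star\|\ge\sigma_{\min}$. For the second, apply Theorem 1 with the smallest $\mu_0\le\mu$ for which Assumption 3 holds. Then

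$$\sqrt n\,\|L^\star\|_\infty\ge\|L^\star\|_{\rm line}\ge\sigma_{\min}\sqrt{\mu_0r/n},$$

so $\sigma\mu_0r\sqrt{\log n/(np)}\le\varepsilon\sqrt{\mu_0r\log n}\,\|L^\star\|_\infty$.

**Range of parameters.** The value $C_\lambda=32$ suggested in [YM22] is allowed for every $K$. The case $\sigma=0$ is included, and there the conclusion is exact recovery.

## 3 Outline of the proof

Assume $\sigma>0$; Appendix D obtains the case $\sigma=0$ as a limit. By (3), we may take $n$ larger than any given constant. Set

$$\nu=\sqrt{\frac{\mu r}n},\qquad \tau_0=C_\lambda\sigma\sqrt{\frac np},\qquad \mathcal I=\Big[\tfrac34\tau_0,\tfrac54\tau_0\Big],\qquad \rho=\tau_0\nu\sqrt{\log n}.$$

Here $\rho$ is the target error for a line, and $\nu\rho$ is the target error for an entry. We have $\nu\ge n^{-1/2}$, and substituting into (3) gives

$$\nu\rho\ll\sigma,\qquad \rho\ll\sigma_{\min}/\sqrt n,\qquad \rho\ll\tau_0\sqrt p. \tag{5}$$

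**Step 1: The least-squares estimator.** Most of the work is to analyze (1), uniformly over $\tau\in\mathcal I$.

**Lemma 1.** *Under the hypotheses of Theorem 1, the following holds with probability $1-O(n^{-3})$. For every $\tau\in\mathcal I$, every minimizer $L$ of (1) has rank $r$ and satisfies*

$$\|L-L^\star\|\le2\tau,\qquad \|L-L^\star\|_\infty\lesssim\nu\rho,\qquad \sigma_{r+1}\big(\mathcal P_\Omega(M-L)\big)\le p\tau/3 .$$

*This remains true if the variance in Assumption 2 is only required to be at most $\sigma^2$.*

**Step 2: From least squares to the square root.** The square-root estimator selects its own value of $\tau$, and we check that this value lies in $\mathcal I$.

**Lemma 2.** *Under the hypotheses of Theorem 1, with probability $1-O(n^{-3})$, every minimizer of (2) minimizes (1) for some $\tau\in\mathcal I$.*

**Proof of Theorem 1.** The two lemmas give the rank, the spectral bound and the entrywise bound. The error has rank at most $2r$, so its Frobenius norm is at most $\sqrt{2r}$ times its spectral norm. ∎

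### 3.1 Proof of Lemma 1

**A family of convex programs.** Throughout, $\Delta=L-L^\star$. For a matrix $H$ with entries at least $-1$, define the seminorm $\|\cdot\|_H$ by $\|D\|_H^2=\sum_{ij}(1+H_{ij})D_{ij}^2$. Consider the program

$$\mathsf P(H,N,\tau):\qquad \min_L\quad \tfrac12\|\Delta\|_H^2-\langle N,\Delta\rangle+\tau\|L\|_*.$$

Up to an additive constant, (1) is the case

$$H^{(0)}_{ij}=\delta_{ij}/p-1,\qquad N^{(0)}_{ij}=\delta_{ij}E_{ij}/p.$$

The case $H=N=0$ corresponds to full, noiseless observation. A matrix $L$ solves $\mathsf P(H,N,\tau)$ if and only if

$$G:=\tau^{-1}\big(N-(J+H)\circ\Delta\big)\in\partial\|L\|_*. \tag{6}$$

Call the pair $(H,N)$ *admissible* if:

- **(A1)** the entries of $J+H$ lie in $[0,1/p]$, and each of its lines sums to at most $2n$;
- **(A2)** $\|H\|\le5\sqrt{n/p}$ and $\|N\|\le5\sigma\sqrt{n/p}$;
- **(A3)** $\|D\|_H\ge\frac34\|D\|_{\rm F}$ for all $D\in T^\star$.

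Call the matrix $L$ *regular* if

$$\|\Delta\|_{\max}\le\frac\sigma2\qquad\text{and}\qquad\|\Delta\|_{\rm line}\le\frac{\sigma_{\min}}{30\sqrt n}.$$

By (5), these two thresholds are much larger than the targets $\nu\rho$ and $\rho$.

The factorization norm enters through Schur's inequality $\|H\circ A\|\le\|H\|\|A\|_{\max}$. To verify it, write $A=XY^\top$. For unit vectors $u,v$,

$$u^\top(H\circ A)v=\langle \operatorname{diag}(u)X,\,H\operatorname{diag}(v)Y\rangle\le\|H\|\|X\|_{2,\infty}\|Y\|_{2,\infty}.$$

Every $\tau\in\mathcal I$ is at least $24\sigma\sqrt{n/p}$. Hence, for an admissible pair and a regular $L$,

$$\|N-H\circ\Delta\|\le7.5\,\sigma\sqrt{n/p}\le\tau/3. \tag{7}$$

**Properties of regular solutions.** The next two lemmas are deterministic. Their proofs are in Appendices A and B.

**Lemma 3 (structure).** *Let $(H,N)$ be admissible and $\tau\in\mathcal I$. Let $L=U\Sigma V^\top$ be a regular solution of $\mathsf P(H,N,\tau)$, with tangent space $T$ and with $G$ as in (6). Then:*

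- *(a) $L$ has rank $r$, $\|\mathcal P_{T^\perp}G\|\le1/3$, and $\|\Delta\|\le2\tau$;*
- *(b) $\|U\|_{2,\infty},\|V\|_{2,\infty}\le2\nu$;*
- *(c) $\|\Delta\|_{\max}\le3\nu\|\Delta\|_{\rm line}+4\tau\nu^2$;*
- *(d) if $H$ and $N$ both vanish on a line, then that line of $\Delta$ has Euclidean norm at most $4\tau\nu$.*

**Lemma 4 (stability).** *In the setting of Lemma 3, let $(H',N')$ be admissible, let $\tau'\in\mathcal I$, and put*

$$\Xi=(N'-N)-(H'-H)\circ\Delta-(\tau'-\tau)G.$$

*If $\|\Xi\|\le\tau'/3$ and $\|\mathcal P_T\Xi\|_{\rm F}\le\tau'\sqrt p/12$, then every solution $L'$ of $\mathsf P(H',N',\tau')$ satisfies*

$$\|L'-L\|_{\rm F}\le20\|\mathcal P_T\Xi\|_{\rm F}.$$

Lemma 4 assumes nothing about the rank or regularity of $L'$.

**Leave-one-out programs.** Number the lines $1,\dots,2n$. Obtain $(H^{(l)},N^{(l)})$ from $(H^{(0)},N^{(0)})$ by setting line $l$ of both matrices to zero. Let $h=n^{-2}$, and define the grids

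$$\mathcal T=\{0,h,\dots,1-h\},\qquad \mathcal I_h=\{\tfrac34\tau_0+\tfrac12kh\tau_0: k=0,\dots,n^2\}.$$

For $t\in\mathcal T$, $\tau\in\mathcal I_h$ and $0\le l\le2n$, let

$$L_t^{(l)}=L^\star+\Delta^{(l)}_t\quad\text{solve}\quad\mathsf P(tH^{(l)},tN^{(l)},\tau).$$

The dependence on $\tau$ is suppressed. Since $t<1$, this program is strongly convex, so its solution is unique and depends continuously on the data. For $l\ge1$, the solution is independent of the data in line $l$.

All the probability that we need is in the following two lemmas, proved in Appendix C.

**Lemma 5.** *With probability $1-O(n^{-3})$, the pair $(tH^{(l)},tN^{(l)})$ is admissible for all $t\in[0,1]$ and $0\le l\le2n$.*

**Lemma 6.** *With probability $1-O(n^{-3})$, the following holds for all $t\in\mathcal T$, $\tau\in\mathcal I_h$ and $1\le l\le 2n$. If $L_t^{(l)}$ is regular, with tangent space $T$, then*

$$\Xi=t(N^{(0)}-N^{(l)})-t(H^{(0)}-H^{(l)})\circ\Delta_t^{(l)}$$

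*satisfies $\|\Xi\|\le\tau/3$ and $\|\mathcal P_T\Xi\|_{\rm F}\le C_0\rho$.*

**Proof of Lemma 1.** Work on the events of Lemmas 5 and 6, and fix $\tau\in\mathcal I_h$. We prove by induction on $t\in\mathcal T$ that $L_t^{(0)},\dots,L_t^{(2n)}$ are all regular.

*The start.* By (5), $\tau<\sigma_{\min}$. Condition (6) then shows that $\Delta_0^{(l)}=-\tau U^\star V^{\star\top}$ for every $l$. This matrix has factorization norm at most $\tau\nu^2$ and line norm at most $\tau\nu$. So $L_0^{(l)}$ is regular by (5).

*Regularity improves itself.* Suppose that all $L_t^{(l)}$ are regular. Since $C_0\rho\ll\tau\sqrt p$, Lemmas 4 and 6 give

$$\|L_t^{(0)}-L_t^{(l)}\|_{\rm F}\le20C_0\rho\qquad(1\le l\le2n). \tag{8}$$

By Lemma 3(d), line $l$ of $\Delta_t^{(l)}$ has norm at most $4\tau\nu\le5\rho$. By (8), line $l$ of $\Delta_t^{(0)}$ therefore has norm at most $(5+20C_0)\rho$. This holds for every line, so it bounds $\|\Delta_t^{(0)}\|_{\rm line}$. Using (8) again, and then Lemma 3(c), we obtain

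$$\|\Delta_t^{(l)}\|_{\rm line}\le C_1\rho,\qquad\|\Delta_t^{(l)}\|_{\max}\le4C_1\nu\rho\qquad(0\le l\le2n), \tag{9}$$

where $C_1=5+40C_0$.

*A small step preserves regularity.* Let $\tau'\in\mathcal I$ satisfy $|\tau'-\tau|\le h\tau$. Let $L'$ be any solution of $\mathsf P((t+h)H^{(l)},(t+h)N^{(l)},\tau')$. We compare it with $L_t^{(l)}$ through Lemma 4, where now

$$\Xi=h\big(N^{(l)}-H^{(l)}\circ\Delta_t^{(l)}\big)-(\tau'-\tau)G.$$

By (7) and $\|G\|\le1$, we have $\|\Xi\|\le2h\tau$, and so $\|\Xi\|_{\rm F}\le2\tau n^{-3/2}$. The lemma applies because $p\ge1/n$ and $n$ is large. It gives

$$\|L'-L_t^{(l)}\|_{\rm F}\le40\tau n^{-3/2}\le\tau_0/n\le\min\{\rho,\nu\rho\}.$$

Together with (9), this yields

$$\|L'-L^\star\|_{\rm line}\le(C_1+1)\rho,\qquad\|L'-L^\star\|_{\max}\le(4C_1+1)\nu\rho. \tag{10}$$

Thus $L'$ is regular by (5). Taking $\tau'=\tau$ completes the induction.

*The endpoint.* Every $\tau'\in\mathcal I$ is within $h\tau$ of some $\tau\in\mathcal I_h$. Apply the preceding step with $t=1-h$ and $l=0$. It shows that every minimizer of (1) with parameter $\tau'$ is regular and satisfies (10). This gives the entrywise bound. The other claims follow from Lemma 3(a), since here $G=\mathcal P_\Omega(M-L')/(p\tau')$ and $\sigma_{r+1}(G)=\|\mathcal P_{T^\perp}G\|$.

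Finally, the proofs of Lemmas 5 and 6 use only an upper bound on the variance. ∎

### 3.2 Proof of Lemma 2

Write $\theta(L)=\|\mathcal P_\Omega(L-M)\|_{\rm F}$ and $\theta_0=\sigma n\sqrt p$, so that $p\tau_0=\lambda\theta_0$. When $\theta(L)>0$, comparing the two optimality conditions shows that

$$L\text{ minimizes (1) with parameter }\tau\iff L\text{ minimizes (2) with parameter }p\tau/\theta(L). \tag{11}$$

By Bernstein's inequality (see Appendix C), with probability $1-O(n^{-10})$,

$$0.9\,\theta_0\le\|\mathcal P_\Omega E\|_{\rm F}\le1.1\,\theta_0. \tag{12}$$

Work on this event and on those of Lemmas 1 and 5. By (A1), $|\Omega|\le2n^2p$. Lemma 1 and (5) then show that any minimizer $L$ of (1) with $\tau\in\mathcal I$ satisfies

$$\|\mathcal P_\Omega(L-L^\star)\|_{\rm F}\le n\sqrt{2p}\,\|L-L^\star\|_\infty\le0.1\,\theta_0. \tag{13}$$

Such minimizers exist by coercivity, and (12) and (13) give $\theta(L)\in[0.8\,\theta_0,1.2\,\theta_0]$. By (11), $L$ minimizes (2) with parameter $\lambda'=p\tau/\theta(L)$.

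Now let $L_{\rm cvx}$ minimize (2) with parameter $\lambda$. Add the two inequalities

$$\frac{\theta(L_{\rm cvx})}{\lambda}+\|L_{\rm cvx}\|_*\le\frac{\theta(L)}{\lambda}+\|L\|_*,\qquad \frac{\theta(L)}{\lambda'}+\|L\|_*\le\frac{\theta(L_{\rm cvx})}{\lambda'}+\|L_{\rm cvx}\|_*$$

to get

$$\big(\theta(L_{\rm cvx})-\theta(L)\big)(\lambda'-\lambda)\le0.$$

For $\tau=\frac34\tau_0$ we have $\lambda'<\lambda$, so $\theta(L_{\rm cvx})\ge0.8\,\theta_0$. For $\tau=\frac54\tau_0$ we have $\lambda'>\lambda$, so $\theta(L_{\rm cvx})\le1.2\,\theta_0$. By (11), $L_{\rm cvx}$ minimizes (1) with parameter $\tau_0\,\theta(L_{\rm cvx})/\theta_0\in\mathcal I$. ∎

## 4 Prior art

**Matrix completion.** The theory of exact completion by nuclear norm minimization began with [CR09]. The use of matrix concentration to prove (A3) is due to Gross [Gro11] and Recht [Rec11]. Lemma 4 adapts the stability argument of Candès and Plan [CP10], with an inexact certificate as in [Gro11]. We apply that argument at a random solution, whose own subgradient is the certificate, rather than at $L^\star$. Recent preprints [Har26, YCT+26] reach the sample size $\mu rn\log n$ for noiseless data.

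**Tuning-free methods.** The square-root loss comes from [BCW11], and Klopp [Klo14] studied a constrained version for matrix completion. The correspondence (11) is familiar from the scaled Lasso [SZ12].

**Bridging convex and nonconvex optimization.** The closest works are [CCF+20] and [YM22]. To our knowledge, theirs is the only earlier route to the theorem. Three of our ingredients have counterparts there: the bound on $H\circ\Delta$, the use of Weyl's inequality to control $\mathcal P_{T^\perp}G$, and injectivity of sampling on tangent spaces near $T^\star$. Each is proved here in a few lines. Schur-type bounds for the sampling operator also appear in [CL19].

**Leave-one-out analysis.** Comparing exact minimizers with and without one observation is the method of [EBB+13] in regression. Replacing one line of the data by its expectation follows [AFWZ20, MWCC20, DC20, CCF+20], where it is applied to eigenvectors or to iterative procedures. Carrying a self-improving estimate along a fine grid is the continuity argument used for local laws of random matrices; see [BK16].

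## 5 Discussions

The optimality condition (6) is enough to support a leave-one-out analysis of (1) and (2). Because the proof never forms balanced factors, the largest singular value of $L^\star$ plays no role. Two questions remain.

- *Dependence on the rank.* The term $\mu^2r^2$ in (3) is needed only for $\nu\rho\ll\sigma$, which enters through (7) and (13). Linear dependence on $\mu r$ would require sharper versions of these two estimates.
- *Other convex estimators.* It would be useful to know whether the same argument handles robust PCA or heavy-tailed noise, where nonconvex auxiliary problems have also been used.

## A Proof of Lemma 3

Put $W=N-H\circ\Delta$. By (6) and (7),

$$\Delta=W-\tau G,\qquad\|W\|\le\tau/3.$$

Regularity gives $\|\Delta\|\le\sqrt n\,\|\Delta\|_{\rm line}\le\sigma_{\min}/30$. By Weyl's inequality,

$$\sigma_r(L)\ge\frac{29}{30}\sigma_{\min},\qquad\text{and hence}\qquad\frac{\|\Delta\|_{\rm line}}{\sigma_r(L)}\le\frac1{29\sqrt n}. \tag{14}$$

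**Part (a).** The identity $\Delta=W-\tau G$ gives $\|\Delta\|\le2\tau$. It can also be written as

$$L^\star+W=L+\tau G=U(\Sigma+\tau I)V^\top+\tau\mathcal P_{T^\perp}G.$$

The last two terms have orthogonal row spaces and orthogonal column spaces. The first contributes $\operatorname{rank}(L)$ singular values larger than $\tau$, and the second has norm at most $\tau$. On the other hand, $\sigma_{r+1}(L^\star+W)\le\|W\|\le\tau/3$. Hence $\operatorname{rank}(L)\le r$, with equality by (14). It follows that

$$\tau\|\mathcal P_{T^\perp}G\|=\sigma_{r+1}(L^\star+W)\le\tau/3.$$

**Part (b).** Let $R=\Delta V\Sigma^{-1}$. By (14), $\|R\|_{2,\infty}\le1/(29\sqrt n)\le\nu/29$ and $\|R\|\le1/29$. Since $U-R=L^\star V\Sigma^{-1}$, we have $U-R=U^\star U^{\star\top}(U-R)$. Therefore

$$\|U\|_{2,\infty}\le\nu\|U-R\|+\|R\|_{2,\infty}\le2\nu.$$

The bound on $V$ follows by transposition.

**Part (c).** The columns of $\Delta(I-VV^\top)=-L^\star(I-VV^\top)$ lie in the range of $U^\star$. Thus

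$$\Delta=\Delta VV^\top+U^\star U^{\star\top}\Delta(I-VV^\top). \tag{15}$$

Expand the right side as

$$(\Delta V)V^\top+U^\star(\Delta^\top U^\star)^\top-(U^\star U^{\star\top}\Delta V)V^\top.$$

By (b), the three terms have factorization norms at most $2\nu\|\Delta\|_{\rm line}$, $\nu\|\Delta\|_{\rm line}$ and $2\nu^2\|\Delta\|$. Now use $\|\Delta\|\le2\tau$.

**Part (d).** By symmetry, we may assume that the line is row $i$. Then $e_i^\top W=0$, so

$$e_i^\top\Delta V=-\tau e_i^\top GV=-\tau e_i^\top U.$$

By (15) and (b), $\|e_i^\top\Delta\|_2\le2\tau\nu+\nu\|\Delta\|\le4\tau\nu$. ∎

## B Proof of Lemma 4

**Step 1: injectivity on $T$.** We claim that

$$\|Z\|_{H'}\ge\tfrac12\|Z\|_{\rm F}\qquad\text{for all }Z\in T. \tag{16}$$

Write $Z=AL+LB$, where

$$A=ZV\Sigma^{-1}U^\top,\qquad B=V\Sigma^{-1}U^\top Z(I-VV^\top).$$

Both $A$ and $B$ have Frobenius norm at most $\|Z\|_{\rm F}/\sigma_r(L)$. The matrix $Z^\star=AL^\star+L^\star B$ belongs to $T^\star$, and $Z-Z^\star=A\Delta+\Delta B$. By Cauchy–Schwarz,

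$$|(A\Delta)_{ij}|\le\|e_i^\top A\|_2\|\Delta\|_{\rm line},\qquad|(\Delta B)_{ij}|\le\|\Delta\|_{\rm line}\|Be_j\|_2.$$

Square these bounds and sum them against the weights $1+H'_{ij}$. By (A1) and (14),

$$\|Z-Z^\star\|_{H'}\le\sqrt{2n}\,\|\Delta\|_{\rm line}\big(\|A\|_{\rm F}+\|B\|_{\rm F}\big)\le\tfrac{2\sqrt2}{29}\|Z\|_{\rm F}\le0.1\|Z\|_{\rm F}.$$

With all weights equal to one, the same calculation gives $\|Z-Z^\star\|_{\rm F}\le0.1\|Z\|_{\rm F}$. Applying (A3) to $Z^\star$ yields $\|Z\|_{H'}\ge(0.75\cdot0.9-0.1)\|Z\|_{\rm F}$, which proves (16).

**Step 2: comparing the optimality conditions.** Given any matrix $D$, choose $Q\in T^\perp$ with $\|Q\|\le1$ and $\langle Q,D\rangle=\|\mathcal P_{T^\perp}D\|_*$. Since $UV^\top+Q\in\partial\|L\|_*$ and $\|\mathcal P_{T^\perp}G\|\le1/3$,

$$\|L+D\|_*\ge\|L\|_*+\langle G,D\rangle+\tfrac23\|\mathcal P_{T^\perp}D\|_*. \tag{17}$$

Now take $D=L'-L$, and set

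$$a=\|\mathcal P_TD\|_{\rm F},\qquad b=\|\mathcal P_{T^\perp}D\|_*,\qquad\xi=\|\mathcal P_T\Xi\|_{\rm F}.$$

Let $G'$ be the subgradient (6) for $L'$. Adding $\|L\|_*\ge\|L'\|_*-\langle G',D\rangle$ to (17) gives $\langle G'-G,D\rangle\ge\frac23b$. Subtracting the two instances of (6) gives

$$(J+H')\circ D+\tau'(G'-G)=\Xi.$$

Take the inner product with $D$, and use $\langle\Xi,D\rangle\le\xi a+\frac{\tau'}3b$. The result is

$$\|D\|_{H'}^2+\frac{\tau'}3b\le\xi a. \tag{18}$$

**Step 3: conclusion.** By (18) and the hypothesis on $\xi$, we have $b\le3\xi a/\tau'\le\sqrt p\,a/4$. The weights are at most $1/p$, so (16) and (18) give

$$\frac a2\le\|\mathcal P_TD\|_{H'}\le\|D\|_{H'}+\frac b{\sqrt p}\le\sqrt{\xi a}+\frac a4.$$

Hence $a\le16\xi$, and $\|D\|_{\rm F}\le a+b\le20\xi$. ∎

## C Proofs of Lemmas 5 and 6

We use three published inequalities.

- **Bernstein** [BLM13, Theorem 2.10]. Let $X_j$ be independent real random variables with $\sum_j\mathbb E|X_j|^k\le\frac{k!}2vb^{k-2}$ for all integers $k\ge2$. Then $|\sum_j(X_j-\mathbb EX_j)|\le\sqrt{2vs}+bs$ with probability at least $1-2e^{-s}$. We always take $s=10\log n$.
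- **Matrix Chernoff** [Tro12, Theorem 1.1]. Let $X_j$ be independent positive semidefinite $d\times d$ matrices with $\|X_j\|\le b$ and $\sum_j\mathbb EX_j=I$. For $0<\eta<1$, we have $\mathbb P\{\lambda_{\min}(\sum_jX_j)\le1-\eta\}\le d\,e^{-\eta^2/(2b)}$.
- **Spectral norm** [BvH16, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation]. Let $X$ be an $n\times n$ matrix with independent centered entries, each of variance at most $v$ and absolute value at most $b$. For $u\ge0$, we have $\mathbb P\{\|X\|\ge4\sqrt{nv}+u\}\le2n\,e^{-cu^2/b^2}$.

**Proof of the bound (12).** Apply Bernstein's inequality to the variables $\delta_{ij}E_{ij}^2$, with $v=Cn^2p\sigma^4$ and $b=C\sigma^2$. Their sum has mean $\theta_0^2$, and the deviation is $O(\sigma^2\sqrt{n^2p\log n}+\sigma^2\log n)\ll\theta_0^2$. ∎

### C.1 Proof of Lemma 5

The admissible pairs form a convex set containing $(0,0)$, since the square of (A3) is linear in $H$. It therefore suffices to treat $t=1$.

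**Condition (A1).** By Bernstein's inequality with $v=np$ and $b=1$, every line contains at most $1.5\,np$ observed entries, with probability $1-O(n^{-9})$. Passing from $H^{(0)}$ to $H^{(l)}$ makes the weights in line $l$ sum to $n$, and increases any other line sum by at most one.

**Condition (A2).** Setting a line to zero cannot increase the spectral norm, so take $l=0$. For $H^{(0)}$, use the spectral norm inequality with $v=b=1/p$ and $u=\sqrt{n/p}$.

For $N^{(0)}$, choose $B=C\sigma\sqrt{\log n}$ so that $\mathbb P\{|E_{ij}|>B\}\le n^{-10}$. Put $\tilde N_{ij}=N^{(0)}_{ij}\mathbf 1\{|E_{ij}|\le B\}$. Then $\tilde N=N^{(0)}$ with probability at least $1-n^{-8}$. By Cauchy–Schwarz,

$$|\mathbb E\tilde N_{ij}|=\big|\mathbb E\big[E_{ij}\mathbf 1\{|E_{ij}|>B\}\big]\big|\le\sigma n^{-5},$$

so $\|\mathbb E\tilde N\|\le\sigma n^{-4}$. Apply the spectral norm inequality to $\tilde N-\mathbb E\tilde N$ with $v=\sigma^2/p$, $b=2B/p$ and $u=\frac12\sigma\sqrt{n/p}$. Each of the two applications fails with probability at most $2ne^{-cnp/\log n}$, which is at most $n^{-8}$ by (3).

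**Condition (A3).** Let $\phi_{ij}=\mathcal P_{T^\star}(e_ie_j^\top)$, so that $\|\phi_{ij}\|_{\rm F}^2\le2\nu^2$. On $T^\star$, the quadratic form $\|\cdot\|_{H^{(l)}}^2$ is represented by

$$\sum_{ij}(1+H^{(l)}_{ij})\,\phi_{ij}\otimes\phi_{ij}.$$

The summands are independent and positive semidefinite, with norms at most $2\nu^2/p$. Their expectations sum to the identity. By the matrix Chernoff bound with $\eta=7/16$, (A3) fails with probability at most $n^2e^{-cp/\nu^2}\le n^{-8}$. A union bound over $l$ finishes the proof. ∎

### C.2 Proof of Lemma 6

Fix $t,\tau,l$. By symmetry, assume that line $l$ is row $i$. Write $L_t^{(l)}=U\Sigma V^\top$ and $\Delta=\Delta_t^{(l)}$. Then $\Xi=t\,e_iw^\top$, where $w^\top$ is row $i$ of $N^{(0)}-H^{(0)}\circ\Delta$.

Condition on the data outside row $i$. This fixes $\Delta$ and $V$, and determines whether

$$\operatorname{rank}L_t^{(l)}=r,\qquad\|\Delta\|_\infty\le\sigma,\qquad\|V\|_{2,\infty}\le2\nu. \tag{19}$$

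Suppose that (19) holds. Under the conditional law, $w_j=Y_j-\mathbb EY_j$, where the variables $Y_j=\delta_{ij}(E_{ij}-\Delta_{ij})/p$ are independent and satisfy

$$\mathbb E|Y_j|^k\le k!\,p\,(C\sigma/p)^k.$$

Each column $z$ of $V$ has $\|z\|_2=1$ and $\|z\|_\infty\le2\nu$. Bernstein's inequality therefore applies to the variables $z_jY_j$, with $v\lesssim\sigma^2/p$ and $b\lesssim\sigma\nu/p$. With conditional probability at least $1-2n^{-10}$,

$$|z^\top w|\lesssim\sigma\sqrt{\frac{\log n}p}+\frac{\sigma\nu\log n}p\lesssim\sigma\sqrt{\frac{\log n}p},$$

where we used $\nu^2\log n\le p$. Take a union bound over the $r$ columns, remove the conditioning, and take a union bound over the $O(n^5)$ triples $(t,\tau,l)$. With probability $1-O(n^{-4})$, every triple for which (19) holds satisfies

$$\|V^\top w\|_2\lesssim\sigma\sqrt{r\log n/p}\le\rho.$$

Now intersect this event with that of Lemma 5. If $L_t^{(l)}$ is regular, then (19) holds by Lemma 3(a) and (b). By (7), $\|\Xi\|\le\|w\|_2\le\tau/3$. Finally,

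$$\|\mathcal P_T\Xi\|_{\rm F}\le\|\Xi V\|_{\rm F}+\|U^\top\Xi\|_{\rm F}\le\|V^\top w\|_2+2\nu\|w\|_2\le C_0\rho.\qquad∎$$

## D Proof of Theorem 1 when $\sigma=0$

Here $E=0$. Lemmas 1 and 5, and hence (13), apply with any small enough $s>0$ in place of $\sigma$, with failure probabilities bounded uniformly in $s$. Take $s_k\downarrow0$. By Fatou's lemma, with probability $1-O(n^{-3})$ their conclusions hold for infinitely many $k$.

For these $k$, let $L_k$ minimize (1) with $\tau_k=C_\lambda s_k\sqrt{n/p}$, and put

$$G_k=\mathcal P_\Omega(L^\star-L_k)/(p\tau_k)\in\partial\|L_k\|_*.$$

Lemma 1 gives $L_k\to L^\star$ and $\sigma_{r+1}(G_k)\le1/3$, while (13) gives $\lambda\|G_k\|_{\rm F}\le0.1$. The subdifferential has a closed graph. Hence a limit point $G$ of the $G_k$ is supported on $\Omega$ and satisfies

$$G\in\partial\|L^\star\|_*,\qquad\|\mathcal P_{T^{\star\perp}}G\|=\sigma_{r+1}(G)\le\tfrac13,\qquad\lambda\|G\|_{\rm F}\le0.1.$$

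Apply (17) at $L^\star$. Moving from $L^\star$ to $L^\star+D$ increases the objective of (2) by at least

$$0.9\,\|\mathcal P_\Omega D\|_{\rm F}+\tfrac23\lambda\|\mathcal P_{T^{\star\perp}}D\|_*.$$

This vanishes only if $D\in T^\star$ and $\mathcal P_\Omega D=0$, in which case (A3) forces $D=0$. Thus $L^\star$ is the unique minimizer. ∎
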